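# Adaptive Semiglobal Nonlinear Output Regulation: The Least Regulator Order and the Price of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Kellett proposed a regulator of order $2d+q+1$ for minimum-phase plants of relative degree one whose steady-state input obeys a differential equation of order $d$ with $q$ unknown parameters. They assume monotonicity and excitation. This paper shows that, under their remaining assumptions alone, a locally Lipschitz regulator of order $d+q$ achieves semiglobal asymptotic regulation. For $d\ge2$, no locally Lipschitz design has smaller worst-case order.

Two further examples limit the possible conclusions. For $d\geq 2$, a polynomial plant that violates the excitation condition needs order at least $d+q+1$ to have a Lyapunov stable steady-state graph, and at least $d+2q$ to have an asymptotically stable one. Even under monotonicity and excitation, locally Lipschitz regulators can guarantee no prescribed uniform convergence rate.

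## I. Introduction

An output regulator must drive an error to zero while the plant is forced by an exosystem. To do so, it must contain a model that generates the steady-state input [2], [3]. If this input satisfies a known differential equation of order $d$, called an immersion condition, a regulator of order $d$ is available [4].

When the equation contains $q$ unknown parameters, an identifier is added. Linear parameterizations are treated in [5], [6]. Wang and Kellett [1] allow nonlinear parameterizations with a monotonic-like structure, under an excitation condition. Their design also uses an extended-state observer with $d+1$ states.

Other methods replace these conditions by different ones. The regulator of [7] needs no immersion condition, but in general it is only continuous. Its order is $2N+2$, where $N$ is the dimension of the zero dynamics including the exosystem. The hybrid regulator of [8] requires an identifier with optimality and stability properties, and the recent design of [9] requires a nondegenerate steady-state generator. Minimal order has been studied for the local problem in [10], and limits of finite-dimensional regulators under unstructured perturbations in [11].

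The closest identifiers to the one used here are error-driven searches [12]–[14]. Those of [13], [14] move along a smooth curve in parameter space. They give an arbitrarily small residual error [13], or parameter reconstruction under excitation [14]. It is also argued in [13] that Lyapunov stability is problematic for general parameterizations.

This paper determines how far the hypotheses and the order in [1] can be reduced, and what is lost in doing so. All results concern locally Lipschitz regulators and keep the minimum-phase and immersion assumptions of [1].

1. Monotonicity, excitation and the extended-state observer can all be removed. Order $d+q$ suffices for boundedness and exact asymptotic regulation (Proposition 1).
2. For $d\ge2$, order $d+q$ is necessary for some plant with a linear parameterization and excitation (Proposition 2). The worst-case least order is thus exactly $d+q$, with or without the removed conditions.
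3. For $d\ge2$, there is a plant without excitation for which a Lyapunov stable steady-state graph needs $d+q+1$ states, and an asymptotically stable one needs $d+2q$ (Proposition 3).
4. For each prescribed rate, there is a plant satisfying all assumptions of [1] for which no regulator with uniformly bounded state achieves that rate uniformly (Proposition 4).

In the first result, the difficulty is that the identifier has only as many states as there are parameters. The same $q$ numbers must store the estimate and the progress of the search. They do so as the digits of a counter that runs on a Cantor set of positive measure.

Section II states the problem and the assumptions. Section III constructs the regulator, Section IV gives the three examples, and Section V concludes. The lemmas are proved in the Appendix.

**Notations:** $(A_d,B_d,C_d)$ describes a chain of $d$ integrators. We write $s_+=\max\{s,0\}$, $D^+$ for the upper right Dini derivative, and $L_{\mathbf f}$ for the Lie derivative. Coordinates $p_k$ and unit vectors $e_k$ of $\mathbb R^q$ are indexed modulo $q$, so that $p_{k+q}=p_k$.

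## II. Preliminaries

### A. Problem Statement

As in [1], the exosystem and the plant are
$$
\begin{aligned}
\dot\rho&=0, & \dot z&=f_0(\rho,w,z)+f_1(\rho,w,z,x)x,\\
\dot w&=s(\rho,w), & \dot x&=g(\rho,w,z,x)+b(\rho,w,z,x)u .
\end{aligned}\tag{1}
$$
Here $z\in\mathbb R^n$, $x,u\in\mathbb R$, all functions are smooth, and $b\ge b_0>0$. The pair $(\rho,w)$ ranges over a compact invariant set $\mathcal P\times\mathcal W$.

A *regulator of order $n_c$* is a system
$$
\dot x_c=\varphi_c(x_c,x),\qquad u=\gamma_c(x_c,x),\qquad x_c\in\mathbb R^{n_c},\tag{2}
$$
with $\varphi_c$ and $\gamma_c$ locally Lipschitz. For initial conditions in prescribed compact sets, it must keep the trajectories bounded and achieve $x(t)\to0$.

Put $\mathbf z=(\rho,w,z)$. Let $\dot{\mathbf z}=\mathbf f(\mathbf z)$ be the zero dynamics, obtained by setting $x=0$. The input that keeps $x$ at zero is $u^\star(\mathbf z)=-g(\mathbf z,0)/b(\mathbf z,0)$. Let
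$$
\tau=\operatorname{col}(u^\star,L_{\mathbf f}u^\star,\dots,L_{\mathbf f}^{d-1}u^\star).
$$

### B. Standing Assumptions

**Assumption 1.** There is a nonempty compact set $\mathcal Z_c=\mathcal P\times\mathcal W\times\mathcal A_z$ with the following property. Along the zero dynamics in $\mathcal P\times\mathcal W\times\mathbb R^n$, the distance $D(\mathbf z)=\operatorname{dist}(\mathbf z,\mathcal Z_c)$ is bounded by a class $\mathcal{KL}$ function of $D(\mathbf z(0))$ and $t$.

**Assumption 2.** There are $M,\lambda_0,\delta_0>0$ such that, along the zero dynamics, $D(\mathbf z(t))\le Me^{-\lambda_0t}D(\mathbf z(0))$ whenever $D(\mathbf z(0))\le\delta_0$.

**Assumption 3.** There are a continuous map $\theta:\mathcal P\to\mathbb R^q$ and a locally Lipschitz map $\phi:\mathbb R^q\times\mathbb R^d\to\mathbb R$ such that
$$
L_{\mathbf f}^du^\star(\mathbf z)=\phi(\theta(\rho),\tau(\mathbf z))\qquad\text{on }\mathcal Z_c .
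$$

**Remark 1.** Since $\mathcal Z_c$ is forward invariant, the immersion map of [1] agrees with $\tau$ on $\mathcal Z_c$. Assumptions 1–3 therefore follow from Assumptions 1–3 of [1].

The last assumption of [1] is recalled for comparison. It is not used in Section III.

**Assumption 4.** There are a smooth map $\beta:\mathbb R^d\to\mathbb R^q$ and a box centered at the origin, containing $\theta(\mathcal P)$ in its interior, such that the following hold for all $s_1,s_2$ in the box.

(i) $(s_1-\theta)^\top\beta(r)\,\partial_s\phi(s_2,r)\,(s_1-\theta)\le0$ for all $r\in\tau(\mathcal Z_c)$ and $\theta\in\theta(\mathcal P)$.

(ii) If $\phi(s_1,\tau)=\phi(s_2,\tau)$ along a trajectory in $\mathcal Z_c$, then $s_1=s_2$.

**Definition 1.** A regulator has a *stable steady state* if there is a continuous map $\pi:\mathcal Z_c\to\mathbb R^{n_c}$ such that the graph
$$
\{(\mathbf z,x,x_c):\ \mathbf z\in\mathcal Z_c,\ x=0,\ x_c=\pi(\mathbf z)\}
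$$
is forward invariant and Lyapunov stable, and $x(t)\to0$ along all trajectories that start near it. The steady state is *asymptotically stable* if these trajectories also converge to the graph.

The attractor considered in [1] is a graph of this kind.

## III. Adaptive Regulator Design

After an affine change of parameter, we may assume $\theta(\mathcal P)\subset[0,1]^q$. After modifying $\phi$ outside a compact set, we may assume that it is bounded and globally Lipschitz.

### A. Adaptive Internal Model

We use the high-gain internal model of [4], with an estimate $\hat\theta$ in place of $\theta$:
$$
\dot\eta=A_d\eta+B_d\phi(\hat\theta,\eta)+Gv,\qquad u=C_d\eta+v,\qquad v=-\kappa x.\tag{3}
$$

**Lemma 1.** *Suppose Assumptions 1–3 hold, and fix compact sets of initial conditions for $z$, $x$ and $\eta$. There are $G\in\mathbb R^d$, constants $\kappa,K,\lambda>0$ and a function $V(\mathbf z,x,\eta)$ with the following property. For every continuous signal $\hat\theta(\cdot)$, the trajectories of (1), (3) are bounded and satisfy*
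$$
|\dot x|\le K,\qquad |x|\le V\le K,\qquad D^+V\le-\lambda V+\lambda K|\hat\theta-\theta|.\tag{4}
$$
*Along these trajectories, $V$ lies between two fixed positive multiples of $D(\mathbf z)+|x|+|\eta-\tau(\mathbf z)|$.*

*Proof.* See Appendix A.

In particular, for $t\ge t_0\ge0$,
$$
|x(t)|\le Ke^{-\lambda(t-t_0)}+K\max_{[t_0,t]}|\hat\theta-\theta|.\tag{5}
$$
The identifier uses nothing about the plant beyond (4). Without excitation there is no converse to (5): the error may stay small for a long time while the estimate is wrong.

### B. An Identifier with $q$ States

Let $q\ge2$. The case $q=1$ is treated in Section III-C.

**Intervals.** For each $k\ge2-q$ we define *level-$k$ intervals* on the $p_k$-axis. For $2-q\le k\le0$ the only one is $[0,1]$. The level-1 intervals are $[2j,2j+1]$, $j\in\mathbb Z$.

If the level-$k$ intervals have length $l_k$, put $m_k=2^{-k-q-2}l_k$. From each of them, remove a piece of length $3m_k$ at each end and a central piece of length $2m_k$. The two closed intervals that remain have level $k+q$.

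The fractions removed are $2^{1-k-q}\le1/2$, and they are summable. The points of the $i$-th axis that survive all levels therefore form a closed set $\mathcal K_i$ with positive measure in $[0,1]$.

For $k\ge1$, a *level-$k$ gap* is a component of the complement of the level-$k$ intervals. The *ramp* of a level-$k$ interval is the segment of length $m_{k-q}$ that ends at its left endpoint, with $m_{1-q}:=1$.

**State and estimate.** The identifier state $p$ lies in $\mathcal D=\mathbb R\times(0,1)^{q-1}$, which is diffeomorphic to $\mathbb R^q$. On $[0,1]^q$ define
$$
\vartheta_i(p)=\frac{\operatorname{meas}(\mathcal K_i\cap[0,p_i])}{\operatorname{meas}(\mathcal K_i\cap[0,1])},\qquad i=1,\dots,q .
$$
Extend $\vartheta$ with period 2 in $p_1$, interpolating linearly on $[1,2]$. Then $\vartheta$ is Lipschitz. For every level-1 interval $J$, it maps $(\mathcal K_1\cap J)\times\mathcal K_2\times\dots\times\mathcal K_q$ onto $[0,1]^q$.

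A *level-$k$ box* is a nonempty set $\{p\in\mathcal D:\ p_j\in J_j,\ 1\le j\le k\}$, where each $J_j$ is a level-$j$ interval. The level-0 box is $\mathcal D$. Let $\Delta_k$ be the largest diameter of the image of a level-$k$ box under $\vartheta$. Then $\Delta_k\to0$.

**Cutoffs.** For $k\ge1$ choose bounded Lipschitz functions of $p_k$ as follows.

- $c_k$ takes values in $[0,1]$ and vanishes outside the interiors of the level-$k$ intervals. For each such interval $[\alpha,\omega]$, it equals 1 on $[\alpha+m_k,\omega-m_k]$.
- $\psi_k\ge0$ vanishes outside the interiors of the level-$k$ ramps, and has integral 1 over each ramp.
- $a_1\equiv1$. For $k\ge2$, $a_k$ and $r_k$ take values in $[0,1]$. On each level-$(k-q)$ interval $[\alpha,\omega]$, with $m=m_{k-q}$,
$$
\begin{aligned}
a_k&=1\ \text{on }[\alpha,\omega-3m], & a_k&=0\ \text{on }[\omega-2m,\omega],\\
r_k&=0\ \text{on }[\alpha,\alpha+m], & r_k&=1\ \text{on }[\alpha+2m,\omega].
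\end{aligned}
$$

**Dynamics.** The identifier is
$$
\dot p=\sum_{k\ge1}\nu_kF_k,\qquad \hat\theta=\vartheta(p),\tag{6}
$$
where
$$
\begin{aligned}
\nu_k&=\mu_k\,c_1\cdots c_{k-1}\,(|x|-\epsilon_kc_k)_+,\\
F_k&=a_ke_k+(1-a_k)e_{k-1}-\psi_kr_{k+1}e_{k+1}.
\end{aligned}
$$
The dead-zone widths are $\epsilon_1=K$ and $\epsilon_{k+1}=K(e^{-\lambda k}+\Delta_k)$, so $\epsilon_k\to0$.

The gains $\mu_k>0$ are chosen so small that $\nu_kF_k$ has norm and Lipschitz constant at most $2^{-k}$ on $\{|x|\le k\}$, and
$$
K\sum_{j>k}\mu_j\le \frac{m_{k+1-q}}{k}\qquad(k\ge1).\tag{7}
$$
For (7), it is enough that $K\mu_j\le2^{-j}\min_{1\le k<j}m_{k+1-q}/k$ for $j\ge2$. The right-hand side of (6) is then locally Lipschitz.

**Remark 2.** The level-$k$ interval containing $p_k$ is the $k$-th digit of a counter. The three terms of $F_k$ advance this digit, carry into the preceding digit on overflow, and reset the following digit. Inside a level-$k$ interval and away from its ends, errors below $\epsilon_k$ act only on finer digits. Larger errors push $p_k$ straight across the interval. The geometry is related to Osgood's curve of positive area [15]. Positive measure makes $\vartheta$ Lipschitz, and the gaps leave room for carries and resets.

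**Lemma 2.** *Under the hypotheses of Lemma 1, for every $p(0)\in\mathcal D$ the solution of (1), (3), (6) exists for all $t\ge0$, and $p(t)$ stays in a compact subset of $\mathcal D$.*

*Proof.* See Appendix B.

**Lemma 3.** *Along every such solution, $x(t)\to0$.*

*Proof.* See Appendix C.

### C. Adaptive Output Regulation

For $q=1$, a one-directional search in the spirit of [13], [14] is enough. Take
$$
\dot p=\frac{\lambda}{4K}|x|,\qquad\hat\theta=H(p),\qquad H(p)=\sin p .
$$
Choose $p^\star$ with $H(p^\star)=\theta$, so large that $U=V-2K(p^\star-p)$ is initially negative. While $p\le p^\star$ we have $|\hat\theta-\theta|\le p^\star-p$, so (4) gives $D^+U\le-\lambda U/2$. Hence $U<0$ and $p<p^\star$ for all time. It follows that $\int_0^\infty|x|\,dt<\infty$, and $x\to0$ because $\dot x$ is bounded.

Together with Lemmas 1–3, this proves the following result.

**Proposition 1.** *Suppose Assumptions 1–3 hold. For any compact sets of initial conditions for $z$, $x$ and $\eta$, there is a locally Lipschitz regulator of order $d+q$ such that all trajectories from these sets are bounded and $x(t)\to0$. The initial state of the identifier is arbitrary.*

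**Remark 3.** For $q=1$, one more state gives a stable steady state. Add a constant state $\theta_0$ and put $\hat\theta=\theta_0+H(p)$, where now $H(p)=\frac12p\sin(\ln p)$ for $p>0$ and $H(p)=0$ otherwise. This function is 1-Lipschitz, and for every $R>0$ its values on $[R,e^{2\pi}R]$ cover $[-R/2,R/2]$.

The preceding argument applies with $\theta_0+H(p^\star)=\theta$. If $|\theta_0-\theta|$, $|p(0)|$ and $V(0)$ are at most $\delta$, then $p^\star$ can be taken to be $O(\delta)$, so $V$ and $p$ remain $O(\delta)$. With the compact sets in Lemma 1 taken large enough, Definition 1 holds for the graph $\eta=\tau$, $\theta_0=\theta$, $p=0$.

## IV. Limiting Examples

All three examples have the form
$$
\dot x=u-h(\rho,w).\tag{8}
$$
There is no $z$-state, so Assumptions 1 and 2 hold trivially. The function $t\mapsto h(\rho,w(t))$ is called the *signal* of the initial condition $(\rho,w(0))$.

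A regulator state $\xi$ *generates* the function $t\mapsto\gamma_c(x_c(t),0)$, where $\dot x_c=\varphi_c(x_c,0)$ and $x_c(0)=\xi$. We use the internal model principle [3] in the following form.

**(IM)** If a closed-loop trajectory is bounded and $x\to0$, then at each of its $\omega$-limit points $(\rho,w,0,\xi)$, the state $\xi$ generates the signal of $(\rho,w)$.

Indeed, $x\equiv0$ along the trajectory through such a point, and hence $u=h$.

### A. The Order Cannot Be Reduced

**Proposition 2.** *For every $d\ge2$ and $q\ge1$, there is a plant (8) that satisfies Assumptions 1–4, with $\phi$ affine in $\theta$, and has the following property. If a regulator (2) has, for each exosystem initial condition, at least one bounded closed-loop trajectory with $x\to0$, then $n_c\ge d+q$.*

*Proof.* Let $S$ be a real skew-symmetric matrix of size $d-2$ with simple eigenvalues of modulus less than 1. Let $Q$ be its characteristic polynomial, and choose a row $C$ with $(C,S)$ observable. For $d=2$, take $Q=1$ and omit $S$.

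For $\rho=(\theta,a)\in[0,1]^q\times[1,2]$, let $y$ solve
$$
\ddot y+y+\sum_{i=1}^q\theta_iy^{2i+1}=0,\qquad y(0)=a,\quad\dot y(0)=0 .
$$
This solution is periodic, has zero mean by odd symmetry, and depends smoothly on $\rho$. Polar coordinates show that its angular frequency satisfies $\Omega(\rho)\ge1$.

For $k\ne0$, divide its $k$-th Fourier coefficient by $Q(\mathrm ik\Omega)\ne0$. This gives a smooth function $Y(\rho,\cdot)$ on the unit circle with $Q(d/dt)\,Y(\rho,e^{\mathrm i\Omega t})=y(t)$.

Let $w_a$ rotate on the unit circle at speed $\Omega(\rho)$, and let $\dot w_b=Sw_b$ with $|w_b|\le1$. Put $h=Y(\rho,w_a)+Cw_b$. Then $Q(d/dt)h$ is a time shift of $y$. It is also a fixed linear function $\ell(\tau)$. Hence Assumption 3 holds with
$$
\phi(\theta,r)=\phi_0(r)-\sum_{i=1}^q\theta_i\,\ell(r)^{2i+1},\qquad\phi_0\text{ linear}.
$$
Assumption 4(i) holds with $\beta_i=\ell^{2i+1}$. Assumption 4(ii) holds because $y$ sweeps an interval.

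The signal on $[0,2\pi]$ determines the shifted $y$ over a full period. It therefore determines $\theta$, $a$ and $w_a$, and then $w_b$ by observability. So the signals form a subset of $C[0,2\pi]$ homeomorphic to $\mathcal P\times\mathcal W$, which has topological dimension $d+q$. The Hausdorff dimension of a separable metric space is at least its topological dimension [17, Ch. VII]. Thus the set of signals has Hausdorff dimension at least $d+q$.

Every exosystem trajectory is quasi-periodic, and hence recurrent. By (IM), every signal is generated by some $\xi\in\mathbb R^{n_c}$. The map from $\xi$ to the function it generates on $[0,2\pi]$ is locally Lipschitz on its open domain. Its image has Hausdorff dimension at most $n_c$, so $n_c\ge d+q$. ∎

### B. Stability Requires More States

Let $d\ge2$ and $m=\lfloor d/2\rfloor$. The exosystem consists of complex states $w_1,\dots,w_m$ with $\dot w_k=\mathrm ikw_k$. If $d$ is odd there is also a real constant state $w_0$, and otherwise $w_0=0$. Let $\mathcal W=\{|w|\le2\}$ and $\rho=\theta\in[-\delta,\delta]^q$. With $\chi=|w_1|^2-1$, put
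$$
h=w_0+\operatorname{Re}\Big[\sum_{k=1}^mw_k+\sum_{j=1}^q\Big(\theta_j^2\,w_1^{m+2j-1}+\theta_j(\theta_j^2-\chi)\,w_1^{m+2j}\Big)\Big].\tag{9}
$$

At $\theta=0$, the map $w\mapsto\tau$ is a linear isomorphism. For small $\delta$, the map $(\theta,w)\mapsto(\theta,\tau)$ is therefore a diffeomorphism from a neighborhood of $\mathcal P\times\mathcal W$ onto its image. Fix such a $\delta$. Then Assumption 3 holds, and Proposition 1 gives a regulator of order $d+q$. A linear internal model of all the harmonics [2] gives an asymptotically stable steady state at a larger order.

**Proposition 3.** *Consider (8), (9) with $d\ge2$ and $q\ge1$.*

*(i) Every regulator with a stable steady state has $n_c\ge d+q+1$.*

*(ii) Every regulator with an asymptotically stable steady state has $n_c\ge d+2q$.*

*Proof.* Let $\mathcal M$ be the set of interior points of $\mathcal P\times\mathcal W$ with $w_1\ne0$. Call two distinct points of $\mathcal M$ *twins* if they have the same signal. By comparing Fourier coefficients, two points are twins exactly when they differ only in the signs of some coordinates $\theta_j$ with $\theta_j^2=\chi>0$. Twins are thus at least $2\sqrt\chi$ apart, and the points that have a twin form a nowhere dense set.

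By invariance of the graph, $\pi(\mathbf z)$ generates the signal of $\mathbf z$. So $\pi$ can identify two points of $\mathcal M$ only if they are twins. For $a\ge0$, let $w^a$ be the state with $w_1=\sqrt{1+a^2}$ and all other components zero.

(i) Suppose $n_c\le d+q$. The map $\pi$ is locally injective where $\chi>0$. By invariance of domain, $n_c=d+q$ and $\pi$ is open there.

If $\pi$ identified two twins, small disjoint neighborhoods of them would have overlapping open images. This would give an open set of points that have twins, which is impossible. Hence $\pi$ is injective on $\mathcal M$, and $\pi(\mathcal M)$ is open. Fix a compact neighborhood $\mathcal N\subset\pi(\mathcal M)$ of $\pi(0,w^0)$.

For small $a>0$ and $|\sigma|\le a$, put $\mathbf z_\sigma=(\sigma e_1,w^a)$ and $\xi_\sigma=\pi(\mathbf z_\sigma)$. The points $\mathbf z_{\pm a}$ are twins, and no third point has their signal. They define the same $2\pi$-periodic system for $(x,x_c)$. Let $P$ be its period map. By stability of the graph and uniform continuity of $\pi$, the points $(0,\xi_{\pm a})$ are Lyapunov stable fixed points of $P$. They are distinct because $\pi$ is injective.

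For $a$ small enough, Definition 1 also implies that the $P$-orbit of every $(0,\xi_\sigma)$ stays in $\mathbb R\times\mathcal N$, with $x(t)\to0$. By (IM), each limit point of this orbit is $(0,\xi)$, where $\xi\in\pi(\mathcal M)$ generates the signal of $\mathbf z_a$. Thus $\xi=\xi_a$ or $\xi=\xi_{-a}$. By stability, the orbit converges to that fixed point.

This splits $[-a,a]$ into two disjoint sets according to the limit. Both are relatively open, by stability and continuous dependence. One contains $a$ and the other contains $-a$, which contradicts connectedness.

(ii) Let $\mathbf z,\mathbf z'$ be twins close to $(0,w^0)$. Then $(\mathbf z(t),0,\pi(\mathbf z'(t)))$ is a periodic closed-loop trajectory that starts near the graph. By attractivity it lies on the graph. So $\pi$ identifies all twins near $(0,w^0)$.

Cut the plane into three closed sectors by three rays from the origin, at mutual angles $2\pi/3$. Take $0<\varepsilon\ll a\ll1$. To a point $(\zeta_0,\zeta_1,\dots,\zeta_q)$ of the unit sphere in $\mathbb R^d\times(\mathbb R^2)^q$, assign $w=w^a+\varepsilon\zeta_0$ and
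$$
\theta_j=\sqrt\chi+t_j,\qquad\sqrt\chi-t_j,\qquad\text{or}\qquad-\sqrt\chi+t_j,
$$
according to the sector that contains $\zeta_j$. Here $t_j$ is $\varepsilon$ times the distance from $\zeta_j$ to the rays. On a ray, the competing choices give equal points or twins. Hence $\pi(\theta,w)$ is a well-defined continuous function on the sphere.

This function separates antipodal points. If $\zeta_0\ne0$, the two values of $w$ differ. Otherwise some $\zeta_j\neq0$. Then $\pm\zeta_j$ share no sector, and at most one of them lies on a ray. So the two values of $\theta_j$ differ, and at least one has $\theta_j^2\ne\chi$. In both cases the two points are neither equal nor twins.

By the Borsuk–Ulam theorem, a continuous map from the sphere of dimension $d+2q-1$ to $\mathbb R^{n_c}$ can separate all antipodal pairs only if $n_c\ge d+2q$. ∎

**Remark 4.** For $q=1$ and $d\ge2$, part (i) and Remark 3 show that the worst-case least order with a stable steady state is exactly $d+2$. For $q\ge d+2$, part (ii) shows that the order $2d+q+1$ of [1] is too small for asymptotic stability once Assumption 4 is removed. The last step of (ii) is the classical obstruction to embedding a product of triods; see [18].

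### C. No Convergence Rate Can Be Guaranteed

**Proposition 4.** *Let $\varrho:[0,\infty)\to(0,\infty)$ decrease to zero. There is a plant (8) that satisfies Assumptions 1–4, with $d=q=1$ and $\phi$ strictly increasing in $\theta$, and has the following property. There is no choice of a regulator (2), an initial value of $(x,x_c)$ and a constant $R$ such that*
$$
|x_c(t)|\le R,\qquad |x(t)|\le R\varrho(t)\qquad(t\ge0)
$$
*for all exosystem initial conditions.*

*Proof.* Choose $T_n\ge1$ with $\varrho(T_n)\le n^{-2}$. Let $\varsigma$ be smooth, odd and strictly increasing, with $\varsigma(1/n)\le e^{-nT_n}$ for all $n$. It can be obtained by integrating a sufficiently small and flat even function that is positive away from zero. Let $\psi\ge0$ be smooth, nonzero and supported in $[0,1/2]$.

Take $h=y$, where
$$
\dot y=\phi(\theta,y):=1-y^2+\varsigma(\theta)+\theta\psi(y),\qquad\theta\in[0,1].
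$$
In the coordinate $w=y/\sqrt{1+\varsigma(\theta)}$, the set $\mathcal W=[-1,1]$ is invariant. Assumption 4 holds with $\beta=-1$.

Suppose the stated bounds hold. Compare the closed-loop trajectories for $\theta=0$ and $\theta=1/n$, both with $y(0)=-\tanh T_n$. Write $\Delta$ for the second minus the first.

On $[0,T_n]$, the first trajectory has $y=\tanh(t-T_n)\le0$, where $\psi$ vanishes. It therefore solves the equations of the second up to the error $\varsigma(1/n)$. By Gronwall's inequality, with a constant $L$ independent of $n$, all differences at time $T_n$ are $O(\varsigma(1/n)e^{LT_n})=o(1/n)$.

On $[T_n,T_n+1]$ we have $|\Delta x|\le2Rn^{-2}$. Gronwall's inequality for (2) gives $\Delta u=o(1/n)$ there. Integrating (8) then gives
$$
\int_{T_n}^{T_n+1}\Delta y\,dt=o(1/n).
$$
On the other hand, $n\,\Delta y(T_n+t)$ converges uniformly on $[0,1]$ to the solution of
$$
\dot\upsilon=-2\tanh(t)\,\upsilon+\psi(\tanh t),\qquad\upsilon(0)=0 .
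$$
This solution has positive integral, a contradiction. ∎

**Remark 5.** In this example, at $\theta=0$ and $y\equiv1$, the auxiliary estimator of [1] reduces locally to $\dot{\hat\theta}=-\varsigma(\hat\theta)$, with $\varsigma'(0)=0$. The local exponential stability asserted in [1, Lemma 2] therefore needs more than Assumption 4(ii). By Proposition 4, no other locally Lipschitz design with uniformly bounded state gives a uniform exponential bound either.

## V. Conclusion

Under Assumptions 1–3 and for $d\ge2$, the worst-case least order of a locally Lipschitz regulator is $d+q$. Monotonicity and excitation affect neither solvability nor this order. Without them, a stable steady state can require more states, and even with them no uniform rate can be prescribed.

The identifier (6) establishes existence only, and no claim is made about its speed or its tolerance of noise. For $q\ge2$, this paper does not determine the least order compatible with stability, or whether order $d+q$ can be attained by a continuously differentiable regulator.

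## Appendix

### A. Proof of Lemma 1

By Assumptions 1 and 2, for each $R$ there is $M_R$ such that the zero dynamics satisfies $D(\mathbf z(t))\le M_Re^{-\lambda_0t}D(\mathbf z(0))$ whenever $D(\mathbf z(0))\le R$. Put $\lambda_1=\lambda_0/2$ and, along the zero dynamics,
$$
W(\mathbf z(0))=\sup_{t\ge0}e^{\lambda_1t}D(\mathbf z(t)).
$$
On $\{D\le R\}$ we have $D\le W\le M_RD$, and the supremum may be restricted to a fixed bounded time interval. Hence $W$ is Lipschitz there. It decays at rate $\lambda_1$ along the zero dynamics.

Let $L$ be a Lipschitz constant of $\phi$. The high-gain observer construction [16] gives $G$ and a matrix $P>0$ such that
$$
\xi^\top P[(A_d-GC_d)\xi+B_d\sigma]\le-\xi^\top P\xi\qquad\text{whenever }|\sigma|\le L|\xi| .
$$
Write $\|\xi\|=(\xi^\top P\xi)^{1/2}$, and put
$$
I=\int_0^x\frac{d\sigma}{b(\mathbf z,\sigma)},\qquad\tilde\eta=\eta-\tau(\mathbf z)-GI,\qquad\delta=\min\{1,|\hat\theta-\theta|\}.
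$$

Choose $R$ such that initially $W\le R-1$ and $|x|\le R-1$. While $W\le R$ and $|x|\le R$, we have $\dot I=C_d\tilde\eta+v+O(|x|)$ and
$$
\begin{aligned}
\dot x&=b\,(C_d\tilde\eta-\kappa x)+O(|x|),\\
\dot{\tilde\eta}&=(A_d-GC_d)\tilde\eta+B_d[\phi(\hat\theta,\tau+\tilde\eta)-\phi(\hat\theta,\tau)]+O(|x|+D+\delta).
\end{aligned}
$$
The term $O(D)$ accounts for $L_{\mathbf f}^du^\star-\phi(\theta,\tau)$, which is Lipschitz in $z$ and vanishes for $z\in\mathcal A_z$. The implied constants do not depend on $\kappa$, $\eta$ or $\hat\theta$. Thus, for some $c>0$ and with $k=\kappa b_0-c$,
$$
\begin{aligned}
D^+W&\le-\lambda_1W+c|x|,\\
D^+\|\tilde\eta\|&\le-\|\tilde\eta\|+c(W+|x|+\delta),\\
D^+|x|&\le-k|x|+c\|\tilde\eta\|.
\end{aligned}
$$

The second inequality bounds $\|\tilde\eta\|$ by a constant $R'$ independent of $\kappa$. For $k>0$, the other two give
$$
|x(t)|\le(R-1)e^{-kt}+\frac{cR'}k,\qquad W(t)\le R-1+\frac{c(R-1)}k+\frac{c^2R'}{\lambda_1k}.
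$$
For large $\kappa$, neither quantity can reach $R$. The estimates therefore hold for all time, and the trajectories are uniformly bounded.

Let $V=|x|+2c\|\tilde\eta\|+4c^2W/\lambda_1$ and $\lambda=\frac12\min\{1,\lambda_1\}$. For large $\kappa$, the three inequalities give $D^+V\le-\lambda V+2c^2\delta$. Fix such a $\kappa$, and then take $K$ large. The last assertion of the lemma follows from $D\le W\le M_RD$ and $|I|\le|x|/b_0$. ∎

### B. Proof of Lemma 2

Three facts follow directly from the definitions.

- **(F1)** If $c_k=0$, all terms of level greater than $k$ in (6) vanish.
- **(F2)** In a level-$k$ box, $F_j=e_j$ for $1\le j\le k$.
- **(F3)** In a level-$(k-1)$ box, $\dot p_k\ge0$ whenever $c_k=0$. So while $p$ stays in such a box, $p_k$ visits the level-$k$ intervals and gaps in increasing order.

Let $2\le i\le q$. When $p_i$ is near 0 or 1 we have $c_i=0$. Since $a_1\equiv1$, (F1) gives
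$$
\dot p_i=\nu_ia_i-\nu_{i-1}\psi_{i-1}r_i .
$$
This is nonnegative near 0 and nonpositive near 1, so $p_i$ stays in a compact subset of $(0,1)$. The velocity of $p$ is bounded because $|x|\le K$. Hence the solution exists for all time. By (F3), $p_1$ is bounded below, and it remains to bound it above.

Choose a level-1 interval $J_1$ whose ramp lies to the right of $p_1(0)$. Choose $p^\star\in(\mathcal K_1\cap J_1)\times\mathcal K_2\times\dots\times\mathcal K_q$ with $\vartheta(p^\star)=\theta$. For $k\ge2-q$, let $J_k=[\alpha_k,\omega_k]$ be the level-$k$ interval that contains $p^\star_k$.

Suppose that $p_1$ reaches $\omega_1-m_1$. We construct nested time intervals $I_k=[t_k,t_k']$, $k\ge1$, with $t_{k+1}\ge t_k+k$. This is impossible, since $I_1$ is bounded. The intervals will have two properties.

- **(a)** On $I_k$ we have $|x|\le\epsilon_k$, and $p_k$ runs from $\alpha_k$ to $\omega_k-m_k$ without leaving $[\alpha_k,\omega_k-m_k]$.
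- **(b)** $p_{k+1}(t_k)\le\alpha_{k+1-q}+2m_{k+1-q}$.

*The first interval.* Let $t_1$ and $t_1'$ be the first times at which $p_1$ equals $\alpha_1$ and $\omega_1-m_1$. Then (a) follows from (F3) and $\epsilon_1=K$.

While $p_1$ crosses the ramp of $J_1$, only the first term of (6) is present, so $\dot p_2=-r_2\psi_1\dot p_1\le0$. If (b) failed, $r_2$ would equal 1 throughout the crossing. Then $p_2$ would decrease by 1, which is impossible.

*The induction step.* Suppose $I_1,\dots,I_k$ have been constructed. On $I_k$, the state $p$ lies in the level-$k$ box of $p^\star$. By (F2) and (a), the term of each level $j\le k$ is a multiple of $e_j$ that vanishes unless $p_j<\alpha_j+m_j$. Since $\alpha_{j+q}\ge\alpha_j+3m_j$, we obtain:

- **(F4)** On $I_k$, for $k-q<i\le k$, the terms of level at most $k$ do not move $p_i$ when $p_i\ge\alpha_i+m_i$.

In the rest of the proof, $i=k+1-q$. Thus $p_{k+1}=p_i\in J_i$ and $p_{k+2}=p_{i+1}\in J_{i+1}$ on $I_k$.

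*Step 1: the next digit overflows.* By (a), at some time in $I_k$ we have $\omega_k-2m_k<p_k<\omega_k-m_k$ and $\dot p_k>0$. By (F4), levels at most $k$ do not contribute to $\dot p_k$ at that time. Levels at least $k+q$ do not contribute either, because $a_{k+q}=c_{k+q}=0$ there.

Among the remaining levels, only the carry of level $k+1$ can increase $p_k$. Hence $a_{k+1}<1$ at that time, which means $p_{k+1}>\omega_i-3m_i$.

*Step 2: the next digit moves slowly.* We have $J_{k+1}\subset[\alpha_i+3m_i,\omega_i-3m_i]$. By (b) and Step 1, $p_{k+1}$ crosses both $J_{k+1}$ and its ramp during $I_k$. Let $t_{k+1}$ and $t_{k+1}'$ be the first times in $I_k$ at which it equals $\alpha_{k+1}$ and $\omega_{k+1}-m_{k+1}$. By (F3), it stays between these values on $I_{k+1}$.

By (F4) and (7), $\dot p_{k+1}\le m_i/k$ whenever $p_{k+1}\ge\alpha_i+m_i$. Before time $t_{k+1}$ it must cross $[\alpha_i+2m_i,\alpha_i+3m_i]$. Hence $t_{k+1}\ge t_k+k$.

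On $I_k$ we have $|\hat\theta-\theta|\le\Delta_k$. So (5) gives $|x|\le\epsilon_{k+1}$ on $I_{k+1}$. This proves (a) for $k+1$.

*Step 3: the following digit is reset.* By (F3), $p_{k+1}$ crosses the ramp of $J_{k+1}$ during a time interval that ends at $t_{k+1}$. On that interval $c_{k+1}=0$ and $a_{k+1}=1$. By (F1) and (F4), $\dot p_{k+1}=\nu_{k+1}$, and
$$
\dot p_{k+2}=-\psi_{k+1}(p_{k+1})\,\dot p_{k+1}\le0\qquad\text{whenever }p_{k+2}\ge\alpha_{i+1}+2m_{i+1}.
$$
If $p_{k+2}$ were above this threshold at $t_{k+1}$, it would have been above it throughout the crossing. It would then have decreased by 1. This is impossible, because $J_{i+1}$ has length at most 1. This proves (b) for $k+1$.

The construction is complete and gives the contradiction. Hence $p_1<\omega_1-m_1$ for all time. ∎

### C. Proof of Lemma 3

Suppose $x(t)\not\to0$. Since $|\dot x|\le K$, there is $\varepsilon>0$ such that $|x|\ge\varepsilon$ on infinitely many disjoint time intervals of length $\varepsilon/K$. Call these intervals *bursts*.

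Let $S_k=\nu_1+\dots+\nu_k$. This function is continuous in $(p,x)$. It is positive if $|x|>\epsilon_k$, and also if $x\ne0$ and $c_k=0$. Indeed, if one of $c_1,\dots,c_k$ vanishes and $c_j$ is the first to do so, then $\nu_j>0$. If none vanishes and $|x|>\epsilon_k$, then $\nu_k>0$.

Let $\Sigma=p_1+\dots+p_q$. By Lemma 2, the trajectory meets only finitely many intervals and gaps of each level. By (F3) and induction on the level, one of the following cases occurs.

*Case 1: for some $k\ge1$, $p$ eventually stays in one level-$(k-1)$ box, with $p_k$ in a level-$k$ gap.* Put $\Lambda=\Sigma+(\sup\psi_k)\,p_k$. Since $a_k=1$ on the ramps, (F1) and (F2) give $\dot\Lambda\ge S_k\ge0$ for large $t$. By compactness, $S_k$ has a positive lower bound on all late bursts. Hence $\Lambda\to\infty$, contrary to Lemma 2.

*Case 2: for every $k$, $p$ eventually stays in one level-$k$ box.* The diameters of the boxes tend to zero, so $p(t)$ converges. Fix $k$ with $\epsilon_k<\varepsilon$. By compactness, $S_k\ge s_0>0$ on all bursts.

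Choose an integer $k'\ge\max\{k,K\}$ with $\sqrt q\,2^{-k'}\le s_0/2$. For large $t$, (F2) applies to all levels up to $k'$, and the remaining terms have total norm at most $2^{-k'}$. Hence $\dot\Sigma\ge s_0/2$ on every late burst. So $\Sigma$ increases by at least $s_0\varepsilon/(2K)$ during each of them, which contradicts the convergence of $p$. ∎

## References

[1] L. Wang and C. M. Kellett, "Adaptive semiglobal nonlinear output regulation: An extended-state observer approach," arXiv:1901.02756, 2019.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] C. I. Byrnes and A. Isidori, "Limit sets, zero dynamics, and internal models in the problem of nonlinear output regulation," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[4] C. I. Byrnes and A. Isidori, "Nonlinear internal models for output regulation," *IEEE Trans. Autom. Control*, vol. 49, 2004.

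[5] A. Serrani, A. Isidori and L. Marconi, "Semiglobal nonlinear output regulation with adaptive internal model," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[6] F. Delli Priscoli, L. Marconi and A. Isidori, "A new approach to adaptive nonlinear regulation," *SIAM J. Control Optim.*, vol. 45, 2006.

[7] L. Marconi, L. Praly and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, 2007.

[8] M. Bin, P. Bernard and L. Marconi, "Approximate nonlinear regulation via identification-based adaptive internal models," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[9] S. Wang, M. Guay and R. D. Braatz, "Nonadaptive learning in robust nonlinear output regulation," arXiv:2608.17262, 2026.

[10] V. Natarajan and G. Weiss, "Minimal order controllers for output regulation of nonlinear systems," arXiv:1901.01389, 2019.

[11] M. Bin, D. Astolfi and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794, 2020.

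[12] J.-B. Pomet, "Remarks on sufficient information for adaptive nonlinear regulation," in *Proc. 31st IEEE Conf. Decision and Control*, 1992.

[13] I. Tyukin and C. van Leeuwen, "Adaptation and nonlinear parametrization: Nonlinear dynamics prospective," arXiv:math/0412444, 2004.

[14] I. Y. Tyukin, E. Steur, H. Nijmeijer and C. van Leeuwen, "Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters," *Automatica*, vol. 49, 2013.

[15] W. F. Osgood, "A Jordan curve of positive area," *Trans. Amer. Math. Soc.*, vol. 4, 1903.

[16] J. P. Gauthier, H. Hammouri and S. Othman, "A simple observer for nonlinear systems: Applications to bioreactors," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[17] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.

[18] M. Skopenkov, "Embedding products of graphs into Euclidean spaces," *Fund. Math.*, vol. 179, 2003.
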